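\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}

\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\E{\mathbb E}
\newcommand{\ii}{\mathrm i}
\newcommand{\dd}{\mathrm d}
\newcommand{\ee}{\mathrm e}
\newcommand{\one}{{\bf 1}}
\newcommand{\noi}{\noindent}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{The value of panel random-coefficient AR(1) data\\ for forecasting a long memory aggregate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how much a panel of individual series is worth for forecasting the aggregate of their population. The aggregate is the Gaussian limit of independent random-coefficient AR(1) processes. The density of the coefficient is unknown, with given tail index $\beta\in(1,2)$ and second-order parameter $\nu\ge0$ at the unit root. We observe $T$ values of the aggregate and an independent panel of $N=T^{\gamma+o(1)}$ series of length $n=T^{\tau+o(1)}$, with Gaussian innovations and unknown individual means and scales. We prove that the minimax relative excess mean squared error of the one-step forecast is $(\Lambda+o(1))\ln^2T/(\pi^2T)$, where $\Lambda$ is an explicit piecewise quadratic function of $(\gamma,\tau)$. It vanishes if and only if $\gamma\ge(\beta+2\nu)/(1+2\nu)$ and $\tau\ge1/(1+2\nu)$. To this order, series of length $N^{1/(\beta+2\nu)}$ are as useful as the unobservable coefficients themselves. When the individual means and scales are known, the same formula holds with $\tau$ replaced by $\max\{\tau,(\gamma-1)/(\beta-1)\}$.
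\end{abstract}

\section{Introduction}

Many economic time series are sums of a very large number of individual series, a sample of which is recorded in a panel. A standard model linking the two levels takes the individual series to be stationary random-coefficient AR(1) (RCAR(1)) processes
\begin{equation}\label{RCAR}
X_i(t)=a_iX_i(t-1)+\zeta_i(t),\qquad t\in\Z,\quad i=1,2,\dots
\end{equation}
In this paper the $\zeta_i(t)$ are independent standard normal, and the coefficients $a_i\in(0,1)$ are i.i.d.\ with density $g$ and independent of the innovations. Suppose that
\begin{equation}\label{tail}
g(a)\sim\kappa\beta(1-a)^{\beta-1},\qquad a\to1-,
\end{equation}
with $1<\beta<2$. As the population grows, the normalized sum of the $X_i$ tends to a stationary Gaussian process, the \emph{aggregate}. Its spectral density (we omit the factor $1/2\pi$) is
\begin{equation}\label{fg}
f_g(\lambda):=\int_0^1\frac{g(a)\,\dd a}{|1-a\ee^{-\ii\lambda}|^2}.
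\end{equation}
This is of order $|\lambda|^{\beta-2}$ at the origin, so the aggregate has long memory (Granger (1980)).

Inference about $g$ has followed two separate lines. Leipus et al.\ (2006) and Celov et al.\ (2010) recover $g$ from the aggregate. Beran et al.\ (2010) and Leipus et al.\ (2017) use a panel of $N$ series of length $n$. Our starting point is Leipus et al.\ (2020), who estimate $\beta$ from a panel under a second-order version of \eqref{tail} with parameter $\nu$. They apply the estimator of Goldie and Smith (1987) to sample autocorrelations, and they need long panels: for $\nu=1$ and $\beta<2$, their conditions require $n$ to grow faster than $N$. They also contrast their test with one based on the aggregate, which performs poorly. This raises the question of what the panel adds to the aggregate when both are available.

We answer this question for the problem of forecasting the aggregate. Forecasts of long memory series by fitted autoregressions were analysed by Godet (2007), following Ing and Wei (2003). Vera-Vald\'es (2018) derived forecasts of the aggregate for a beta-type density $g$ with known parameters, and suggested estimating these from a panel. For linear systems with real eigenvalues, Hazan et al.\ (2017) and Rashidinejad et al.\ (2020) showed that about $\ln^2T$ fixed filters suffice for prediction over $T$ periods, and the latter paper obtains polylogarithmic regret. The classical comparison of aggregate and disaggregate forecasts (L\"utkepohl (1987)) assumes that all components are observed. We know of no earlier result on the optimal use of a sample of components together with the aggregate when $g$ is nonparametric.

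Suppose that we observe $T$ values of the aggregate and an independent panel with $N=T^{\gamma+o(1)}$ and $n=T^{\tau+o(1)}$, whose series have unknown means and scales. Our main result, Theorem~\ref{thm:main}, says that the minimax relative excess error of the one-step forecast, over the second-order class with given $\beta$ and $\nu$, is
\begin{equation}\label{intro}
\frac{\ln^2T}{\pi^2T}\Big(\int_0^1\Big(1-v-\max\big\{2\nu v,\ (\gamma-\beta v)\one(v<\tau)\big\}\Big)_+\dd v+o(1)\Big).
\end{equation}
The formula gives the exact first-order trade-off between the length of the aggregate, the width of the panel and the length of the panel. In particular, nothing is gained to this order by taking $n$ larger than $N^{1/(\beta+2\nu)}$, which is much smaller than $N$. Strictly beyond the thresholds at which the integral vanishes, the excess error is $O(1/T)$ (Theorem~\ref{thm:fast}). Theorem~\ref{thm:known} solves the same problem for known individual means and scales. Then a single cross-section does not change the leading term if $\gamma\le1$, and removes it if $\gamma\ge(\beta+2\nu)/(1+2\nu)$.

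Several tools in the proofs are borrowed. The diagonalization of mixtures of exponentials on a logarithmic scale goes back to McWhirter and Pike (1978). We count degrees of freedom by the trace argument of Landau (1967). The bias of the estimated coefficients is removed by a Taylor expansion with sample splitting, as in Koltchinskii and Li (2023). The periodogram bounds are of the kind in Robinson (1995), and the lower bound adapts the van Trees inequality (Gill and Levit (1995)) to a random target.

Section~\ref{sec2} gives the assumptions and the results for unknown means and scales. Section~\ref{sec3} treats known means and scales. All proofs are collected in Section~\ref{sec4}.

Below, $C,c$ are positive constants which depend only on the parameters $\beta,\nu,K,\gamma,\tau$ of Section~\ref{sec2}. We write $x\asymp y$ if $cy\le x\le Cy$, and $x_+:=\max\{x,0\}$. The backward shift is $B$, and $\nabla:=1-B$.

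\section{Forecasting with a panel of unknown means and scales}\label{sec2}

Fix $\beta\in(1,2)$, $\nu\ge0$ and $K\ge1$. Put $g_0(a):=\beta(1-a)^{\beta-1}$. Let $r(x):=x^\nu$ if $\nu>0$, and $r(x):=1/\ln(\ee/x)$ if $\nu=0$.

\bigskip

\noi{\bf (G)}\ \ $g$ is a probability density on $(0,1)$ and, for some $\kappa\in[1/K,K]$,
$$|g(a)/g_0(a)-\kappa|\le Kr(1-a)\qquad\mbox{for a.e. }a\in(0,1).$$

\noi{\bf (A1)}\ \ We observe $X(1),\dots,X(T)$, where $X$ is a centred stationary Gaussian process with spectral density $f=\sigma^2f_g$, $\sigma\in[1/K,K]$.

\bigskip

\noi{\bf (A2)}\ \ We observe $Y_i(t)=\mu_i+\sigma_iX_i(t)$, $t=1,\dots,n$, $i=1,\dots,N$. Here $\mu_i\in\R$ and $\sigma_i>0$ are constants, and the processes $X_i$ in \eqref{RCAR} are independent of $X$.

\bigskip

\noi{\bf (A3)}\ \ $N,n\ge1$, and $\ln N/\ln T\to\gamma$, $\ln n/\ln T\to\tau$ as $T\to\infty$, where $\gamma,\tau\in[0,\infty)$.

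\bigskip

For $\nu>0$, (G) is a uniform version of the assumption of Leipus et al.\ (2020), imposed on the whole interval. The independence in (A2) expresses that the sampled units are a negligible part of the population.

Let $s_f^2:=\exp\{(2\pi)^{-1}\int_{-\pi}^\pi\ln f(\lambda)\dd\lambda\}$. This is the mean squared error of a forecaster who knows $f$ and the infinite past of $X$. Define
$$
R_T:=\inf_{\widehat X}\ \sup\Big\{\frac{\E(X(T+1)-\widehat X)^2}{s_f^2}-1\Big\}.
$$
The infimum is over all measurable functions of both samples, and the supremum is over all $g,\sigma,\mu_i,\sigma_i$ allowed above. Thus the forecast may depend on $\beta,\nu,K$, and we do not study adaptation to them. Put
\begin{equation}\label{Lam}
\rho(v):=\max\{2\nu v,(\gamma-\beta v)\one(v<\tau)\},\quad
\Delta(v):=(1-v-\rho(v))_+,\quad \Lambda(\gamma,\tau):=\int_0^1\Delta(v)\dd v.
\end{equation}

\begin{theorem}\label{thm:main}
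Under (G) and (A1)--(A3),
$$\lim_{T\to\infty}\frac{T R_T}{\ln^2T}=\frac{\Lambda(\gamma,\tau)}{\pi^2}.$$
\end{theorem}

\begin{remark}
The formula can be read as follows. Consider an oscillation of $g$ with frequency $\xi$ in the variable $\ln(1-a)$, located at $1-a\approx T^{-v}$. It enters the spectral density damped by $\ee^{-\pi|\xi|/2}$, so the aggregate measures its relative amplitude with variance $\ee^{\pi|\xi|}T^{v-1}$. Assumption (G) bounds the squared amplitude by $T^{-2\nu v}$. The panel contains about $T^{\gamma-\beta v}$ units at this scale, and if $v<\tau$ it sees the oscillation without damping. The aggregate is therefore the best source exactly when $|\xi|<\Delta(v)\ln T/\pi$. There are about $\Lambda\ln^2T/\pi^2$ such oscillations, and each costs $1/T$.
\end{remark}

Write $\tau_0:=1/(1+2\nu)$ and $\gamma_0:=(\beta+2\nu)/(1+2\nu)$.

\begin{corollary}\label{cor}
Under the assumptions of Theorem~\ref{thm:main}:

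(i) If $\gamma\tau=0$, then $\Lambda(\gamma,\tau)=\tau_0/2$, and the limit is the same as without a panel.

(ii) $\Lambda(\gamma,\tau)=0$ if and only if $\gamma\ge\gamma_0$ and $\tau\ge\tau_0$.

(iii) If $\tau\ge\gamma/(\beta+2\nu)$, the limit is the same as when $a_1,\dots,a_N$ are observed. If also $\gamma\le\gamma_0$, then
$$
2\Lambda(\gamma,\tau)=\frac1{1+2\nu}-\frac{\gamma^2}{\beta+2\nu}+\frac{(\gamma-1)_+^2}{\beta-1}.
$$
\end{corollary}

\begin{remark}
The length $N^{1/(\beta+2\nu)}$ in (iii) is, for $\nu>0$, of the order of the reciprocal of the optimal threshold of Goldie and Smith (1987). For $\nu=0$ the critical width in (ii) is $N=T^\beta$, the scaling which separates the Gaussian and stable limits in Pilipauskait\.e and Surgailis (2014). As an example, let $\beta=3/2$ and $\nu=1$. A panel with $N=T$ and $n\approx T^{2/7}$ lowers $\Lambda$ from $1/6$ to $1/42$. These statements are of first order in $\ln T$ and are not meant as approximations for moderate $T$.
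\end{remark}

\begin{theorem}\label{thm:fast}
Under (G) and (A1)--(A3) with $\gamma>\gamma_0$ and $\tau>\tau_0$, we have $R_T=O(1/T)$. This is attained by a linear forecast whose coefficients are computed from the panel alone.
\end{theorem}

The order $1/T$ is that of the error caused under long memory by the finite past alone, see Inoue (2000). Both upper bounds use the panel only through the next result. For a smooth function $\varphi$, put $[\varphi]_k:=\max_{j\le k+1}\sup_a|(1-a)^j\varphi^{(j)}(a)|$.

\begin{proposition}\label{prop:panel}
Assume (G) and (A2), and fix $\eps,A>0$. There are an integer $k$ and a linear functional $\widehat G$, computed from the panel, such that
\begin{equation}\label{Ghat}
\E\Big|\widehat G(\varphi)-\int_0^1\varphi(a)g(a)\dd a\Big|^2=O\Big([\varphi]_k^2\Big(\frac{x_1^\beta}{N}+T^{-A}\Big)\Big),\qquad T\to\infty.
\end{equation}
The bound is uniform in $g,\mu_i,\sigma_i,N,n$, in $T^\eps/n\le x_0<x_1\le2$, and in $\varphi\in C^\infty(\R)$ supported in $\{x_0\le1-a\le x_1\}$.
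\end{proposition}

\section{Forecasting with a panel of known means and scales}\label{sec3}

If the $X_i$ themselves are observed, their levels carry information, since $\Var(X_i(1)\,|\,a_i)=1/(1-a_i^2)$. Let $R^*_T$ be defined as $R_T$, but with $\mu_i=0$ and $\sigma_i=1$ for all $i$. Put
$$\tau^*:=\max\{\tau,(\gamma-1)/(\beta-1)\}.$$

\begin{theorem}\label{thm:known}
Under (G) and (A1)--(A3),
$$\lim_{T\to\infty}\frac{T R^*_T}{\ln^2T}=\frac{\Lambda(\gamma,\tau^*)}{\pi^2}.$$
\end{theorem}

To first order, a single cross-section ($n=1$) with known means and scales is thus equivalent to a panel of length $(N/T)^{1/(\beta-1)}$ without them, provided $N\ge T$. By Corollary~\ref{cor}, it brings no gain if $\gamma\le1$, and it removes the leading term if $\gamma\ge\gamma_0$.

\begin{remark}
A normal scale mixture damps an oscillation of $g$ by $|\Gamma(\frac12+\ii\xi)|\asymp\ee^{-\pi|\xi|/2}$, which is the same factor as in the spectral density. At a given scale, the cross-section is therefore better than the aggregate either for all frequencies $\xi$ or for none. The first case occurs when $\gamma-\beta v>1-v$.
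\end{remark}

\section{Proofs}\label{sec4}

{\it Notation.} Let $L:=\ln T$. Integrals in $\dd\bar\lambda:=\dd\lambda/2\pi$ are over $[-\pi,\pi]$. The norms of $L^2(\dd\bar\lambda)$ and $L^2(\R)$ are $\|\cdot\|$ and $\|\cdot\|_\R$. Let $f_0:=f_{g_0}$, and let $\mathcal S$ be the set of all $f$ allowed by (G) and (A1). We write $f=s_f^2|\psi_f(z)|^2$, $z=\ee^{-\ii\lambda}$, with $\psi_f$ outer and $\psi_f(0)=1$.

We use the coordinates $w>0$ and $u\in\R$ defined by $a=\tanh(w/2)$ and $\cos\lambda=\tanh u$. Functions of $a$ are regarded as functions of $w$, extended by zero to $w\le0$, and even functions of $\lambda$ as functions of $u$. We have $\dd a=\dd w/(1+\cosh w)$, $|\dd\lambda|=\sech u\,\dd u$ and $(1-a^2)|1-az|^{-2}=\cosh u\,\sech(u-w)$. Hence
\begin{equation}\label{conv}
f_g=\tfrac12\cosh u\cdot F_g(u),\qquad F_g:=\sech*\,g,\qquad \int_\R\ee^{-\ii\xi u}\sech u\,\dd u=\pi\sech\frac{\pi\xi}2 .
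\end{equation}
Put $F_0:=F_{g_0}$. By (G), $F_g(u)\asymp\ee^{-(\beta-1)u}$ for $u\ge0$, and $F_g(u)\asymp\ee^u$ for $u\le0$. Using also \eqref{fg} and dominated convergence, we get, uniformly in $f\in\mathcal S$,
\begin{equation}\label{reg}
f\asymp|\lambda|^{\beta-2},\qquad|\lambda f'|+|\lambda^2f''|\le Cf,\qquad f(\lambda)/f_0(\lambda)\to\sigma^2\kappa\quad(\lambda\to0).
\end{equation}

\begin{proposition}\label{prop:spec}
Let $f,\tilde f\in\mathcal S$ and $m\ge1$.

(i) There is a real polynomial $P_{f,m}$ of degree less than $m$ with $P_{f,m}(0)=1$ such that $|P_{f,m}(z)|\le C(|\lambda|+1/m)^{1-\beta/2}$ and $\|P_{f,m}\psi_f-1\|^2\le C/m$.

(ii) If $y:=\ln(f/\tilde f)$, then $\|\psi_f/\psi_{\tilde f}-1\|^2\le\frac12\|y\|^2+C\int|y|^3\dd\bar\lambda\le C\|y\|^2$.

(iii) The periodogram $I(\lambda):=m^{-1}|\sum_{t=1}^mX(t)z^t|^2$ satisfies $\|\E I/f-1\|^2\le C/m$. For real even $e\in L^2$ vanishing on $\{|\lambda|<1/m\}$,
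$$\Var\int e\,\frac If\,\dd\bar\lambda\le\frac2m\int e^2\,(1+C|m\lambda|^{-1/3})\,\dd\bar\lambda.$$

(iv) If $q$ is a polynomial of degree less than $m$ and $|m\lambda|\ge1$, then $|q(z)|^2f(\lambda)\le m(1+C|m\lambda|^{-2/3})\int|q|^2f\dd\bar\lambda$.
\end{proposition}

\begin{proof}
Let $D(\lambda):=\sum_{t=1}^m\ee^{\ii t\lambda}$, and let $\Phi:=|D|^2/m\le Cm(1+m|\lambda|)^{-2}$ be the Fej\'er kernel. Suppose that $\varphi$ is periodic and $|\varphi|+|\lambda\varphi'|\le C|\lambda|^\alpha$ for $0<|\lambda|\le\pi$, where $|\alpha|<1$. Then
\begin{equation}\label{Fej}
\int\Phi(\lambda-\mu)|\varphi(\mu)-\varphi(\lambda)|\dd\bar\mu\le C|\lambda|^\alpha
\begin{cases}|m\lambda|^{-2/3},&|m\lambda|\ge1,\\ |m\lambda|^{-\alpha_+},&|m\lambda|<1.\end{cases}
\end{equation}
Indeed, in the first case the arc of radius $|\lambda|/2$ about $\lambda$ contributes at most $C|\lambda|^{\alpha-1}m^{-1}\ln(2+|m\lambda|)$, and off this arc $\Phi(\lambda-\mu)\le Cm^{-1}(|\lambda|+|\mu|)^{-2}$. In the second case $\Phi(\lambda-\mu)\le Cm(1+m|\mu|)^{-2}$.

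By \eqref{reg}, the bound \eqref{Fej} applies to $f$ and $1/f$. It also applies to $1/\psi_f$, with $\alpha=1-\beta/2<1/2$, because the conjugate function of $\ln f$ has derivative at most $C/|\lambda|$ in modulus. To see this, split $\ln f-\ln f(\lambda)$ by a smooth cutoff on the above arc. The part on the arc is controlled by the derivative bounds in \eqref{reg}. The rest contributes at most $C\int(1+|\ln|\mu/\lambda||)(|\lambda|+|\mu|)^{-2}\dd\mu$.

Now (i) holds for $P_{f,m}:=\Phi*(1/\psi_f)$, and the first part of (iii) holds because $\E I=\Phi*f$. The Cauchy--Schwarz inequality in the reproducing formula for $q$ gives $|q(z)|^2\le m(\Phi*f^{-1})(\lambda)\int|q|^2f\dd\bar\lambda$, which proves (iv).

For (ii), write $\psi_f/\psi_{\tilde f}=\exp y^+$, where $y^+$ is the part of the Fourier series of $y$ with positive powers of $z$. Both $y$ and $\operatorname{Re}y^+$ are bounded, so $|\exp y^+-1|^2\le|y^+|^2+C|y^+|^3$. It remains to use $\|y^+\|^2\le\|y\|^2/2$ and the theorem of M.~Riesz in $L^3$.

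For the variance, let $\mathsf S$ be the projection onto the span of $\ee^{\ii t\mu}$, $1\le t\le m$. Put $D_\lambda:=D(\cdot-\lambda)$ and $k(\lambda,\cdot):=m^{-1}\mathsf S(fD_\lambda)$. This is the covariance kernel of the normalized Fourier transform of the data. By Gaussianity, the variance equals
$$
2\iint e(\lambda)e(\mu)\frac{|k(\lambda,\mu)|^2}{f(\lambda)f(\mu)}\dd\bar\mu\,\dd\bar\lambda
\le2\int\frac{e^2(\lambda)}{f(\lambda)}\|k(\lambda,\cdot)\|^2_{L^2(1/f)}\dd\bar\lambda .
$$
Fourier partial sums are uniformly bounded in $L^2(|\mu|^\alpha\dd\mu)$ for $|\alpha|<1$ (Hardy and Littlewood (1936)). Write $\mathsf S(fD_\lambda)=f(\lambda)D_\lambda+\mathsf S((f-f(\lambda))D_\lambda)$. In $L^2(1/f)$, the squared norm of the first term is $mf^2\,\Phi*f^{-1}$, and that of the second is at most $Cm(\Phi*f-2f+f^2\,\Phi*f^{-1})$, both evaluated at $\lambda$. Now \eqref{Fej} gives the result.
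\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:panel}]
Take $k\ge4A/\eps$. In this proof, constants may depend on $k$, $\eps$ and $A$. Consider one series $Y$ of the panel, with coefficient $a$. Put $n_1:=\lfloor n/(3k+3)\rfloor$ and $t_l:=(3l+1)n_1$. For $l=0,\dots,k$, define $z_l:=(p_l,q_l)$ by
$$
p_l:=\frac1{n_1}\sum_{t=t_l+1}^{t_l+n_1}(Y(t+n_1)-Y(t))^2,\qquad q_l:=\frac1{n_1}\sum_{t=t_l+1}^{t_l+n_1}(Y(t+1)-Y(t))^2 .
$$
Ratios of vectors are taken componentwise. Let $H(p,q):=\varphi(1-q/p)$, and let $E$ be the event that all $z_l/z_0$ lie in $[1/2,2]^2$. We define $\widehat G(\varphi)$ as the average over the $N$ series of
$$
\Psi:=\one_E\sum_{j=0}^k\frac1{j!}H^{(j)}(z_0)[z_1-z_0,\dots,z_j-z_0].
$$
This statistic is invariant under shifts and scaling of $Y$, so let $\mu_i=0$ and $\sigma_i=1$. We have $p^iq^j|\partial_p^i\partial_q^jH|\le C[\varphi]_k$ for $i+j\le k+1$. Hence
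\begin{equation}\label{Psi}
|\Psi|\le C[\varphi]_k\one(x_0\le q_0/p_0\le x_1).
\end{equation}
We condition on $a$ and distinguish two cases.

Suppose that $n(1-a)\ge T^{\eps/2}$. Put $z_*:=(2/(1-a^2),2/(1+a))$, so that $H(z_*)=\varphi(a)$. Let $\mathcal F_l$ be generated by $Y(t)$, $t\le3ln_1$. Then $z_0,\dots,z_{l-1}$ are $\mathcal F_l$-measurable. By the Markov property, all $L^s$ norms of $\E(z_l|\mathcal F_l)/z_*-1$ are $O(a^{n_1})$, which is smaller than any power of $1/T$. Summing squared covariances shows that the components of $z_l/z_*$ have variance $O(1/(n(1-a)))$. They are Gaussian quadratic forms, so all $L^s$ norms of $z_l/z_*-1$ are $O(T^{-\eps/4})$.

It follows that $E$ and $E_0:=\{z_0/z_*\in[0.9,1.1]^2\}$ fail with probability smaller than any power of $1/T$. By \eqref{Psi} and the Cauchy--Schwarz inequality, replacing $\one_E$ by $\one_{E_0}$ changes $\E(\Psi|a)$ by $O([\varphi]_kT^{-A})$. At the same cost, successive conditioning and H\"older's inequality replace $z_j,\dots,z_1$ by $z_*$. What remains is the Taylor polynomial of $H$ about $z_0$, evaluated at $z_*$. On $E_0$ its error is at most $C[\varphi]_k|z_0/z_*-1|^{k+1}$. Thus
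\begin{equation}\label{bias}
\E(\Psi|a)=\varphi(a)+O([\varphi]_kT^{-A}).
\end{equation}

Suppose next that $n(1-a)<T^{\eps/2}$, so that $\varphi(a)=0$. Cut the sum defining $p_0$ into consecutive groups of $n_2:=\lfloor nT^{-\eps/2}\rfloor$ terms, and note that $a^{n_2}\ge c$. For the group $t'<t\le t'+n_2$, condition on $Y$ up to time $t'+n_1$. The sum over the group then has mean at least $cn_2^2$, and its second moment is at most three times its squared mean. By the Paley--Zygmund inequality, it exceeds $cn_2^2/2$ with conditional probability at least $1/12$. There are at least $cT^{\eps/2}$ groups, so $p_0\ge cn_2$ except with probability $\exp(-cT^{\eps/2})$. Also $q_0\le3$ except with probability $O(T^{-A})$, since $\E(q_0|a)\le2$ and $\Var(q_0|a)=O(1/n)$. Outside these events $q_0/p_0<x_0$. By \eqref{Psi}, relation \eqref{bias} holds again.

Finally, if $1-a>2x_1$, then $q_0/p_0>x_1$ on $E_0$. By \eqref{Psi} and (G), $\E|\Psi|^2=O([\varphi]_k^2(x_1^\beta+T^{-A}))$. Together with \eqref{bias}, this gives \eqref{Ghat}.
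\end{proof}

\noi{\it Blocks.} Fix a small $\eps>0$ with $1/\eps$ an integer. Put $A:=\gamma+10$, $M:=\lceil A\eps^{-3}\rceil$, $\ell:=\eps^2L$ and $b:=\eps^3L$. From now on, $O(\cdot)$ and $o(\cdot)$ refer to $T\to\infty$. They are uniform in the unknown parameters and may depend on $\eps$, whereas $C$ does not. We write $x\preceq y$ if $x\le T^{C\eps^2}y$ for all large $T$. This absorbs constants, powers of $L$ and the factors $T^{o(1)}$ from (A3).

For $-\eps^{-2}\le j<\eps^{-2}$, let $J_j:=[j\ell,(j+1)\ell)$ and $v_j:=j\eps^2$. Call $j$ \emph{regular} if $\eps\le v_j\le1-2\eps$, $|v_j-\tau|\ge2\eps$ and $|v_j-\tau^*|\ge2\eps$. At most $C/\eps$ indices $j\ge-1$ are not regular, and
\begin{equation}\label{Riem}
\Big|\eps^2\sum_{j\ \rm regular}\Delta(v_j)-\Lambda\Big|\le C\eps .
\end{equation}
For regular $j$ and any function $F$ of $u$,
\begin{equation}\label{norm}
\|\one_{J_j}F/F_0\|^2\preceq T^{(2\beta-3)v_j}\|\one_{J_j}F\|_\R^2\preceq\|\one_{J_j}F/F_0\|^2 .
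\end{equation}
Let $\chi_j^\circ$ be the convolution of the standard normal density with the indicator of the $2b$-neighbourhood of $J_j$. Changing it by at most $\ee^{-b^2/3}$, we get a smooth $\chi_j$ with values in $[0,1]$, which equals 1 within distance $b$ of $J_j$ and vanishes beyond distance $3b$. Each of its derivatives is bounded uniformly in $T$. We shall also use
\begin{equation}\label{sech}
\sech x=2\sum_{i=0}^{M-1}(-1)^i\ee^{-(2i+1)|x|}+(-1)^M\ee^{-2M|x|}\sech x .
\end{equation}
Let $\mathcal E$ be the span of the functions $x\mapsto\ee^{\pm(2i+1)x}$, $0\le i<M$. By \eqref{sech}, if $h$ is bounded by $C$ and vanishes within distance $b$ of $J_j$, then
\begin{equation}\label{far}
\sech*\,h\ \mbox{ is uniformly within $O(T^{-A})$ of an element of $\mathcal E$ on $J_j$.}
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}, upper bound]
{\it Step 1: a small linear space which nearly contains $f/f_0$.} Let $\ell':=\ell+4b$. For $j\ge-1$, the difference between $g$ and the $\ell'$-periodization of $\chi_jg$ vanishes within distance $b$ of $J_j$. By \eqref{conv} and \eqref{far}, on $J_j$ and modulo $\mathcal E$,
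\begin{equation}\label{series}
F_g(u)=\frac\pi{\ell'}\sum_{\xi\in(2\pi/\ell')\Z}\sech\Big(\frac{\pi\xi}2\Big)c_j(\xi)\ee^{\ii\xi u}+O(T^{-A}),
\end{equation}
where $c_j(\xi):=\int_0^1\varphi_{j,\xi}\,g\,\dd a$ and $\varphi_{j,\xi}:=\chi_j(w)(1+\cosh w)\ee^{-\ii\xi w}$.

Let $j$ be regular. If $\rho(v_j)>2\nu v_j$, then $v_j\le\tau-2\eps$, so Proposition~\ref{prop:panel} applies to $\varphi_{j,\xi}$. Here $x_1\preceq T^{-v_j}$ and $[\varphi_{j,\xi}]_k\preceq(1+|\xi|)^{k+1}T^{v_j}$. In this case put $\widehat c_j(\xi):=\widehat G(\varphi_{j,\xi})$ and $\kappa_j:=1$. Otherwise put $\widehat c_j(\xi):=\int\varphi_{j,\xi}\,g_0\,\dd a$ and $\kappa_j:=\kappa$. By \eqref{Ghat} or by (G), respectively,
\begin{equation}\label{chat}
\E|c_j(\xi)-\kappa_j\widehat c_j(\xi)|^2\preceq(1+|\xi|)^{2k+2}\,T^{(2-2\beta)v_j-\rho(v_j)} .
\end{equation}
Let $\Omega_j:=(\Delta(v_j)+\eps)L/\pi$. Let $V_j$ consist of the functions $\one_{J_j}F/F_0$, where $F$ runs over the real span of:
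\begin{itemize}
\item the space $\mathcal E$;
\item $\cos\xi u$ and $\sin\xi u$, for $\xi\in(2\pi/\ell')\Z$ with $|\xi|\le\Omega_j$;
\item the series in \eqref{series} with $\widehat c_j$ in place of $c_j$.
\end{itemize}
Subtracting a suitable $F$ from $F_g$ leaves only the terms with $|\xi|>\Omega_j$, with coefficients $c_j-\kappa_j\widehat c_j$, and the remainder $O(T^{-A})$. Recall that $f/f_0=\sigma^2F_g/F_0$. By \eqref{chat}, Minkowski's inequality and \eqref{norm},
$$
\E\operatorname{dist}^2(\one_{J_j}f/f_0,V_j)\preceq T^{-v_j-\rho(v_j)}\ee^{-\pi\Omega_j}+T^{-A}\preceq T^{-1-\eps}.
$$

For the other $j\ge-1$, take $\Omega_j:=L$ and omit the last generator. For $j\le-2$, use $\mathcal E$ only. Since $|c_j|\le CL$ and $F_0\ge c/T$ on $[-L,L]$, the squared distance is $O(1/T)$ in both cases, by \eqref{series} and \eqref{far}. The set $\{|u|\ge L\}$ has $\lambda$-measure $O(1/T)$. Therefore the orthogonal projection $\Pi$ onto $\bigoplus_jV_j$, which depends only on the panel, satisfies
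\begin{equation}\label{approx}
\E\|\Pi(f/f_0)-f/f_0\|^2=O(1/T).
\end{equation}
We have $\dim V_j\le\Omega_j\ell'/\pi+O(1)$ for $j\ge-1$. By \eqref{Riem}, the regular blocks have total dimension at most $(\Lambda/\pi^2+C\eps)L^2$, and the others at most $C\eps L^2$.

{\it Step 2: estimation of $f$.} Let $m:=\lfloor T/L\rfloor$ and $T_0:=T-2m$. Let $I$ be the periodogram of $X(1),\dots,X(T_0)$. Denote by $\mathcal R$ the union of the regular blocks, and put
$$\|e\|_*^2:=\|\one_{\mathcal R}e\|^2+\eps^{-1/2}\|\one_{\mathcal R^c}e\|^2 .$$
The set $\mathcal S/f_0$ is convex. It is closed, by weak-$*$ compactness of the admissible functions $\sigma^2g/g_0$. Define $\tilde f\in\mathcal S$ by letting $\tilde f/f_0$ be the $\|\cdot\|_*$-projection of $\Pi(I/f_0)$ onto this set. Then
$$
\Xi:=\|(\tilde f-f)/f_0\|_*\le\Xi_1+\Xi_2,\qquad\Xi_1:=\|\Pi((I-\E I)/f_0)\|_*,
$$
where $\E\Xi_2^2=O(1/T)$ by \eqref{approx} and Proposition~\ref{prop:spec}(iii). Apply the variance bound in (iii) to an orthonormal basis of each $V_j$. On $\mathcal R$ we have $T_0|\lambda|\to\infty$ and $f/f_0\to\sigma^2\kappa$ uniformly. Hence, for large $T$,
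\begin{equation}\label{Xi}
\E(\Xi_1^2\,|\,\mbox{panel})\le2(\sigma^2\kappa)^2(\Lambda/\pi^2+C\sqrt\eps)L^2/T .
\end{equation}
Moments of Gaussian polynomials of fixed degree are equivalent, so also $\E\Xi_1^4=O(L^4/T^2)$.

Let $y:=\ln(f/\tilde f)$ and $y_*:=\sup_{\mathcal R}|y|$. The function $y$ is bounded by $C$, and
$$\|\one_{\mathcal R^c}y\|^2\le C\sqrt\eps\,\Xi^2,\qquad\|\one_{\mathcal R}y\|^2\le(\sigma^2\kappa)^{-2}(1+o(1)+Cy_*)\Xi^2 .$$
Since $|\sech'|\le\sech$, $y$ is Lipschitz in $u$ with constant 2. On $\mathcal R$ we have $\sech u\ge T^{\eps-1}$. Thus $y_*^3\le CT^{1-\eps}\Xi^2$, and $\E y_*^2\to0$. By the Cauchy--Schwarz inequality, $\E y_*\Xi^2=o(L^2/T)$. Moreover, $\int|y|^3\dd\bar\lambda\le C(y_*+\sqrt\eps)\Xi^2$. Proposition~\ref{prop:spec}(ii) and \eqref{Xi} now give
\begin{equation}\label{psi}
\E\|\psi_f/\psi_{\tilde f}-1\|^2\le(\Lambda/\pi^2+C\sqrt\eps)L^2/T .
\end{equation}

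{\it Step 3: the forecast.} Put $\widehat X:=(1-P_{\tilde f,m}(B))X(T+1)$, which does not involve $X(T+1)$. Let $Q:=P_{\tilde f,m}-P_{f,m}$. The innovation of $X$ at time $T+1$ is independent of all the data. So, by Proposition~\ref{prop:spec}(i),
\begin{equation}\label{exc}
\big(\E(X(T+1)-\widehat X)^2-s_f^2\big)^{1/2}\le Cm^{-1/2}+\big(\E(Q(B)X(T+1))^2\big)^{1/2}.
\end{equation}
We may realize the aggregate as $X(t)=\sigma\sum_{s\le t}\int a^{t-s}W_s(\dd a)$, with independent Gaussian white noises $W_s$ of intensity $g(a)\dd a$. Write $X=X'+X''$, where $X'$ collects the terms with $s>T_0$. Then $X'$ is independent of $(Q,X'')$, so
\begin{equation}\label{new}
\big(\E(Q(B)X'(T+1))^2\big)^{1/2}\le s_f\big(\E\|Q\psi_f\|^2\big)^{1/2}\le s_f\big(\E\|\psi_f/\psi_{\tilde f}-1\|^2\big)^{1/2}+Cm^{-1/2}.
\end{equation}

The part $X''$ is not independent of $Q$, and we bound it pathwise. For $T+1-m\le t\le T+1$, (G) gives $\E X''(t)^2\le Cm^{1-\beta}$ and $\E(\nabla X''(t))^2\le Cm^{-1-\beta}$. Extend this stretch of $X''$ linearly to zero over $m$ steps on each side, and let $\widehat x$ be the Fourier transform of the extension. By Parseval's identity, $\E\int(|\lambda|+1/m)^2|\widehat x|^2\dd\bar\lambda\le Cm^{-\beta}$. Using $|Q|\le C(|\lambda|+1/m)^{1-\beta/2}$ and the Cauchy--Schwarz inequality, we get
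$$
\E(Q(B)X''(T+1))^2\le Cm^{-\beta}\int(|\lambda|+1/m)^{-\beta}\dd\bar\lambda\le C/m .
$$
Since $1/m=o(L^2/T)$, this and \eqref{psi}--\eqref{new} give $\limsup TR_T/L^2\le\Lambda/\pi^2+C\sqrt\eps$. Let $\eps\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, lower bound]
We may assume $\Lambda>0$, and we take $\sigma=\sigma_i=1$.

{\it Step 1: perturbations of $g_0$.} Consider a regular $j$ with $\Delta(v_j)>\eps$. Let $\Omega:=(\Delta(v_j)-\eps)L/\pi$, and let $J'$ be $J_j$ shortened by $b$ at both ends. Let $\mathsf K$ be the operator on real $L^2(J')$ with kernel $\sin(\Omega(x-x'))/(\pi(x-x'))$. Then $0\le\mathsf K\le1$ and $\tr\mathsf K=\Omega|J'|/\pi$. The difference $\tr\mathsf K-\tr\mathsf K^2$ is the integral of the squared kernel over $J'\times(\R\setminus J')$, so it is $O(\ln L)$. Hence at least $\Omega|J'|/\pi-O(\ln L)$ eigenvalues exceed $1/2$.

Let $h$ lie in the span of the corresponding eigenfunctions, extended by zero. At least half of its energy is at frequencies $|\xi|\le\Omega$, and $h=\mathsf Kh_1$ with $\|h_1\|_\R\le2\|h\|_\R$. By \eqref{conv},
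\begin{equation}\label{prol}
\sup h^2\le CL\|h\|_\R^2,\qquad\|h\|_\R^2\le T^{\Delta(v_j)-\eps}\|\sech*\,h\|_\R^2 .
\end{equation}
Put $e_h:=(\sech*\,h)/F_0$. Let $\mathcal H_j$ be the subspace cut out by the $O(1)$ conditions
\begin{equation}\label{mom}
\int hF\,\dd w=0\ \ (F\in\mathcal E),\qquad\int(1-a)^ih\,\dd a=0\ \ (0\le i\le M),\qquad\int e_h\dd\bar\lambda=0 .
\end{equation}

For $h\in\mathcal H_j$ and $u\notin J_j$, \eqref{sech} shows that $\sech*\,h$ and its derivative are $O(L\|h\|_\R\,\ee^{-2M\operatorname{dist}(u,J')})$. By \eqref{prol}, almost all of $\|\sech*\,h\|_\R$ therefore comes from $J_j$. Moreover $\|(\sech*\,h)'\|_\R\le CL\|\sech*\,h\|_\R$, as one sees from \eqref{conv} and \eqref{prol} by separating the frequencies $|\xi|>2L$. Recall that $|F_0'|\le F_0$, $F_0\ge c\ee^{-|u|}$ and $|\dd u/\dd\lambda|=\cosh u$. Normalize $h$ so that $\|e_h\|=1$. Then \eqref{norm}, \eqref{prol} and $\Delta(v_j)=1-v_j-\rho(v_j)$ give, for small $\eps$ and large $T$,
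\begin{gather}
\|\sech*\,h\|_\R^2\preceq T^{(3-2\beta)v_j},\qquad\sup(h/g_0)^2\le T^{1-\rho(v_j)-\eps/2},\label{hb}\\
\sup_{u\notin J_j}|e_h|\le T^{-A},\qquad\|\dd e_h/\dd\lambda\|\le T^{1-\eps}.\label{eb}
\end{gather}

In each $\mathcal H_j$ choose a basis for which the $e_h$ are orthonormal. List all these functions as $h_1,\dots,h_d$, and write $e_l:=e_{h_l}$. By \eqref{Riem}, $(\Lambda/\pi^2-C\eps)L^2\le d\le CL^2$. By \eqref{eb}, the Gram matrix of the $e_l$ differs from the identity by $O(T^{-A})$ in each entry.

Let $\delta:=T^{-1/2+\eps/8}$. For $\theta\in[-\delta,\delta]^d$ put
$$g_\theta:=g_0+\sum_l\theta_lh_l,\qquad f_\theta:=f_{g_\theta}=f_0\Big(1+\sum_l\theta_le_l\Big).$$
By \eqref{mom}, $g_\theta$ integrates to 1. By \eqref{hb} and $\rho(v)\ge2\nu v$, we have $|g_\theta/g_0-1|=o(r(1-a))$ uniformly. Thus $g_\theta$ satisfies (G), and $f_\theta/f_0\to1$ uniformly. Give the $\theta_l$ independent priors with density $\delta^{-1}\cos^2(\pi x/2\delta)$. Each has Fisher information $\pi^2/\delta^2=o(T)$.

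{\it Step 2: the Fisher information of the panel about each $\theta_l$ is $o(T)$.} Let $h=h_l\in\mathcal H_j$. If $v_j<\tau$, the information is at most that of $a_1,\dots,a_N$. By \eqref{hb}, the latter is
\begin{equation}\label{oracle}
N\int h^2/g_\theta\,\dd a\le CN\,T^{1-\rho(v_j)-\eps/2}\,T^{-\beta v_j}=o(T).
\end{equation}

Otherwise $v_j\ge\tau+2\eps$, so $n(1-a)\le T^{-\eps}$ on the support of $h$. Let $q_a$ be the density of $(\nabla Y(t))_{t=2}^n$ given $a$. Its covariance matrix is $\mathrm{Id}+\mathsf E_a$, where $\mathsf E_a$ has diagonal entries $\frac{1-a}{1+a}$ and off-diagonal entries $-\frac{1-a}{1+a}a^{|s-t|-1}$. For complex $a$ with $|1-a|\le c/n$ and $c$ small, the trace of $\mathsf E_a$ is bounded and its Hilbert--Schmidt norm is at most $1/10$. Therefore
$$\int|q_a|=|\det(\mathrm{Id}+\mathsf E_a)|^{-1/2}\big(\det\operatorname{Re}(\mathrm{Id}+\mathsf E_a)^{-1}\big)^{-1/2}\le C$$
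on this disc. Expand $q_a$ to order $M$ about $a=1$. Cauchy's formula for the remainder, \eqref{mom} and \eqref{hb} show that $\int q_ah\,\dd a$ has $L^1$ norm $O(T^{1/2-A})$.

Now give the $\mu_i$ independent ${\cal N}(0,\varsigma^2)$ priors, and let $q_a^\varsigma$ be the resulting density of $(Y(1),\nabla Y)$. As $\varsigma\to\infty$, its $L^1$ distance from the product of the ${\cal N}(0,\varsigma^2)$ density and $q_a$ tends to zero. Choose $\varsigma=\varsigma_T$ so large that the last bound also holds for $q_a^\varsigma$, for all $l$ concerned. The information of one series is then
$$
\int\frac{(\int q_a^\varsigma h\,\dd a)^2}{\int q^\varsigma_ag_\theta\,\dd a}\le\sup\frac{|h|}{g_\theta}\int\Big|\int q_a^\varsigma h\,\dd a\Big|=O(T^{1-A})=o(T/N).
$$

{\it Step 3: the van Trees argument.} Let $X^*_\theta$ be the conditional mean of $X(T+1)$ given $X(1),\dots,X(T)$ under $f_\theta$. Write $X(T+1)-X_\theta^*=P_\theta^*(B)X(T+1)$. The excess error of any forecast is at least $\E_\theta(\widehat X-X^*_\theta)^2$.

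Let $S_l$ be the score of $X(1),\dots,X(T)$ for $\theta_l$. Let $S_l'$ be the sum of the scores of the panel and of the prior. Let $Z_1,\dots,Z_d$ be linear functions of $X(1),\dots,X(T)$ which do not depend on $\theta$. We may assume that the Bayes risk is finite. Integration by parts in $\theta_l$ gives $\E Z_l\partial_lX_\theta^*=\E(\widehat X-X^*_\theta)Z_l(S_l+S_l')$, where $\E$ includes the prior. Hence
\begin{equation}\label{vT}
\E(\widehat X-X^*_\theta)^2\ge\frac{\big(\sum_l\E Z_l\partial_lX^*_\theta\big)^2}{\E\big(\sum_lZ_l(S_l+S'_l)\big)^2}.
\end{equation}

Write $s_0,\psi_0,\psi_\theta$ for $s_{f_0},\psi_{f_0},\psi_{f_\theta}$. Let $e_l^+$ be the part of $e_l$ with positive powers of $z$, and let $e_l^T$ be its truncation at degree $\lfloor T/2\rfloor$. By \eqref{eb}, $\|e_l^+-e_l^T\|=O(T^{-\eps})$. Splitting the Fourier series at degree $T^{1-\eps}$ shows that
\begin{equation}\label{sup}
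\sup|e_l|+\sup|e_l^T|=O(T^{(1-\eps)/2}).
\end{equation}
We take $Z_l:=Q_l(B)X(T+1)$ with $Q_l:=\sqrt2\,s_0^{-1}e_l^TP_{f_0,\lfloor T/2\rfloor}$. This polynomial has degree at most $T$ and no constant term. Proposition~\ref{prop:spec}(i) and \eqref{sup} give
\begin{equation}\label{Ql}
\|s_0Q_l\psi_0-\sqrt2e_l^+\|=O(T^{-\eps/2}).
\end{equation}
The $e_l$ are real and even with mean zero, so the $\sqrt2e_l^+$ have the same Gram matrix as the $e_l$. Thus the covariance matrix of $(Z_l)$ under $f_\theta$ has norm $1+o(1)$.

Consider the numerator of \eqref{vT}. Differentiating the identity $\int P^*_\theta\overline{Q_l}f_\theta\dd\bar\lambda=0$, we get
$$\E_\theta Z_l\partial_lX^*_\theta=s_0\int(P_\theta^*\psi_0)\,\overline{s_0Q_l\psi_0}\;e_l\,\dd\bar\lambda .$$
The polynomial $P^*_\theta$ minimizes $\|P\psi_\theta-1\|$ over all $P$ of degree at most $T$ with $P(0)=1$. By Proposition~\ref{prop:spec}(i) and (ii),
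$$\|P_\theta^*\psi_0-1\|\le C\|P_\theta^*\psi_\theta-1\|+\|\psi_0/\psi_\theta-1\|=O(L\delta).$$
With \eqref{sup} and \eqref{Ql}, this gives $\E_\theta Z_l\partial_lX^*_\theta=s_0/\sqrt2+o(1)$.

Consider the denominator. Given $\theta$, we can write $Z_l=\zeta^\top\mathsf z_l$ and $S_l=\frac12(\zeta^\top\mathsf H_l\zeta-\tr\mathsf H_l)$, with $\zeta$ standard normal in $\R^T$. Here $\mathsf H_l$ represents multiplication by $e_lf_0/f_\theta$ in $L^2(f_\theta\dd\bar\lambda)$, compressed to the polynomials of degree less than $T$. By \eqref{sup}, its operator norm is $O(T^{(1-\eps)/2})$. If $(\phi_i)$ is an orthonormal basis of these polynomials, then
$$
2\E_\theta S_l^2=\tr\mathsf H_l^2\le\int(e_lf_0/f_\theta)^2\sum_i|\phi_i|^2f_\theta\,\dd\bar\lambda\le T(1+o(1)).
$$
The last step uses Proposition~\ref{prop:spec}(iv) on the block of $e_l$, and \eqref{eb} off this block. By Isserlis' formula,
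$$
\E_\theta Z_lZ_{l'}S_lS_{l'}=\E_\theta Z_lZ_{l'}\;\E_\theta S_lS_{l'}+\mathsf z_l^\top(\mathsf H_l\mathsf H_{l'}+\mathsf H_{l'}\mathsf H_l)\mathsf z_{l'} .
$$
Hence $\E(\sum_lZ_lS_l)^2\le(1+o(1))dT/2+O(d^2T^{1-\eps})$. Given $\theta$, the $S_l'$ are independent of the $Z_l$. So $\E(\sum_lZ_lS_l')^2=o(dT)$ by Steps 1 and 2.

The right side of \eqref{vT} is therefore at least $(1+o(1))s_0^2d/T$. Since $s_{f_\theta}/s_0\to1$, we obtain $\liminf TR_T/L^2\ge\Lambda/\pi^2-C\eps$. Let $\eps\to0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
If $\gamma\tau=0$, then $\rho(v)=2\nu v$, and the forecast constructed above does not use the panel. This gives (i). Next, $\Lambda=0$ means that $v<\tau$ and $\gamma-\beta v\ge1-v$ for a.e.\ $v<\tau_0$, which is (ii).

In (iii) we have $\Lambda(\gamma,\tau)=\Lambda(\gamma,1)$. A forecaster who observes the $a_i$ can simulate a panel with $n=T$. Conversely, for $\tau=1$ the lower bound uses the panel only through \eqref{oracle}. Finally, if $\gamma\le\gamma_0$, then
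$$\Delta(v)=(1-(1+2\nu)v)_+-(\gamma-(\beta+2\nu)v)_++(\gamma-1-(\beta-1)v)_+,$$
and integration gives the formula.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fast}]
Put $\delta:=T^{-\tau_0}$. Then $n\delta\ge T^\eps$ for some $\eps>0$, and $N\delta^{\beta+2\nu}\ge1$, for large $T$. Split the integral \eqref{fg} by a smooth partition of unity. One piece is supported in $1-a\le2\delta$. The others are dyadic, with $1-a\asymp x$ and $\delta\le1-a\le3/2$ on their supports.

Estimate each dyadic piece by $\widehat G$. Its test function has $[\varphi]_k=O((\lambda^2+x^2)^{-1})$, and $\|(\lambda^2+x^2)^{-1}/f_0\|\le Cx^{1/2-\beta}$. By \eqref{Ghat}, the error divided by $f_0$ has root mean square norm $O(x^{(1-\beta)/2}N^{-1/2})$. The sum over $x$ is $O(T^{-1/2})$.

In the first piece, replace $g$ by $\widehat\kappa g_0$. Here $\widehat\kappa:=\widehat G(\varphi)$ for a bump $\varphi\ge0$ on $\delta\le1-a\le2\delta$ with $\int\varphi g_0\dd a=1$ and $[\varphi]_k=O(\delta^{-\beta})$. Then $\E(\widehat\kappa-\kappa)^2=O(\delta^{2\nu})$. The error divided by $f_0$ is at most $C(|\widehat\kappa-\kappa|+\delta^\nu)\min\{1,|\delta/\lambda|^\beta\}$. Its mean square norm is $O(\delta^{1+2\nu})=O(1/T)$.

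Projecting the resulting estimate of $f_g/f_0$ onto $\mathcal S/f_0$, we get $\tilde f\in\mathcal S$, independent of $X$, with $\E\|\ln(f_g/\tilde f)\|^2=O(1/T)$. Note that $\psi_f=\psi_{f_g}$. The forecast $(1-P_{\tilde f,T}(B))X(T+1)$ has relative excess error $\E\|P_{\tilde f,T}\psi_f-1\|^2$. This is $O(1/T)$ by Proposition~\ref{prop:spec}(i) and (ii).
\end{proof}

The proof of Theorem~\ref{thm:known} needs one more fact. For regular $j$, let $\mathcal D_j$ be the rectangle of complex $w$ with $\operatorname{dist}(\operatorname{Re}w,J_j)\le3b$ and $|\operatorname{Im}w|\le\pi/2-1/L$.

\begin{proposition}\label{prop:an}
Let $Q$ be analytic on $\mathcal D_j$ with $|Q|\le1$. Let $y(w)$ be either $w$ or $2\ln\cosh(w/2)=-\ln(1-a^2)$. Then, uniformly in $w>0$,
$$\chi_j(w)Q(w)=\int_{|\xi|\le AL}c(\xi)\ee^{\ii\xi y(w)}\dd\xi+O(T^{-A}),\qquad c(\xi)=O(L\ee^{-\pi|\xi|/2}).$$
\end{proposition}

\begin{proof}
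Let $c(\xi):=(2\pi)^{-1}\int\chi_jQ\,\ee^{-\ii\xi y}\dd y$. Two integrations by parts give $|c(\xi)|\le CL\xi^{-2}$. Next, replace $\chi_j$ by the entire function $\chi^\circ_j$ on $\mathcal D_j\cap\R$, and move the path to the upper or lower half of the boundary of $\mathcal D_j$, according to the sign of $\xi$. On $\mathcal D_j$ we have $|\chi_j^\circ(w)|\le C\chi_j^\circ(\operatorname{Re}w)$ and $\operatorname{Im}y=(1+O(T^{-\eps/2}))\operatorname{Im}w$. Hence
$$|c(\xi)|\le CL\big(\ee^{-(\pi/2-2/L)|\xi|}+\ee^{-b^2/3}\big).$$
This gives the bound for $|\xi|\le AL$. The two bounds together give $\int_{|\xi|>AL}|c|\,\dd\xi=O(T^{-A})$, and Fourier inversion completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:known}]
We follow the proof of Theorem~\ref{thm:main}, with $\tau^*$ in place of $\tau$ in \eqref{Lam}. Note that now $\Delta(v)=0$ for $\tau<v<\tau^*$.

{\it Upper bound.} Only the spaces $V_j$ for regular $j$ with $\tau<v_j<\tau^*$ need to be changed. By \eqref{far}, on $J_j$ the function $F_g$ agrees with $\sech*(\chi_jg)$ modulo $\mathcal E$, up to $O(T^{-A})$. We estimate the latter function from the first cross-section.

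Let $y:=-\ln(1-a^2)$ and $\alpha:=\beta/2-\eps^2$. For $u\in J_j$ put $Q_u(w):=(1+\cosh w)\sech(u-w)\ee^{-\alpha y}$. Then
$$(\sech*(\chi_jg))(u)=\int\chi_jQ_u\ee^{\alpha y}g\,\dd a,\qquad\sup_{\mathcal D_j}|Q_u|\preceq T^{(1-\beta/2)v_j}.$$
Let $c_u(\xi)$ be the coefficients of $Q_u$ from Proposition~\ref{prop:an}. We have $\E(|X_i(1)|^{2s}\,|\,a_i=a)=\mathsf m(s)\ee^{sy}$, where $\mathsf m(s):=2^s\Gamma(s+\frac12)/\sqrt\pi$. Stirling's formula gives $|\mathsf m(\alpha+\ii\xi)|\ge c\,\ee^{-\pi|\xi|/2}$. Define
$$
\widehat F_j(u):=\frac1N\sum_{i=1}^N\operatorname{Re}\int_{|\xi|\le AL}c_u(\xi)\frac{|X_i(1)|^{2\alpha+2\ii\xi}}{\mathsf m(\alpha+\ii\xi)}\dd\xi .
$$
Its bias is $O(T^{1-A})$. Since $2\alpha<\beta$, we have $\E|X_i(1)|^{4\alpha}=O(1)$, so its variance is $\preceq T^{(2-\beta)v_j-\gamma}$.

Let $V_j$ be generated by $\mathcal E$ and $\widehat F_j$. It has dimension $O(1)$. By \eqref{norm},
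$$\E\operatorname{dist}^2(\one_{J_j}f/f_0,V_j)\preceq T^{(\beta-1)v_j-\gamma}\le T^{-1-2(\beta-1)\eps}.$$
Thus \eqref{approx} holds, and Steps 2 and 3 are unchanged.

{\it Lower bound.} Only Step 2 changes, and only for $h=h_l\in\mathcal H_j$ with $v_j\ge\tau^*+2\eps$. Now let $q_a(x)$, $x\in\R^n$, be the density of $(X_i(t))_{t=1}^n$ given $a_i=a$. Put $\eta:=1-a$, $\Sigma:=\sum_{t=2}^n(\nabla x_t)^2$ and $U:=(\Sigma+\max_t(x_t-x_1)^2)/n$. Then
$$
q_a(x)=\frac{\sqrt{1-a^2}}{(2\pi)^{n/2}}\exp\Big\{-\frac12\Big((1-a^2)x_1^2+(1-\eta)\Sigma+\eta(x_n^2-x_1^2)+\eta^2\sum_{t<n}x_t^2\Big)\Big\}.
$$
For complex $\eta$ with $n|\eta|\le T^{-\eps}$, the exponent equals $-\Sigma/2-\eta x_1^2+O(T^{-\eps/2})(|\eta|x_1^2+U)$.

On $\mathcal D_j$ we have $\eta=2/(1+\ee^w)$. There $n|\eta|\le T^{-\eps}$, $|\eta|\preceq T^{-v_j}$ and $\operatorname{Re}\eta\ge c|\eta|/L\ge4\eta_*$, where $\eta_*:=T^{-v_j-2\eps^2}$. Let $q^\circ$ be the standard normal density of the $n-1$ increments. We obtain
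\begin{align*}
\sup_{\mathcal D_j}\frac{|q_a(x)|}{|1+\cosh w|}&\preceq T^{-3v_j/2}\,\ee^{-2\eta_*x_1^2+o(1)U}q^\circ,\\
\int q_a(x)g_\theta(a)\dd a&\ge c\,\eta_*^{\beta+1/2}\,\ee^{-2\eta_*x_1^2-o(1)U}q^\circ,
\end{align*}
the second bound by restricting the integral to $\eta_*/2\le1-a\le\eta_*$.

Apply Proposition~\ref{prop:an} with $y=w$ to $Q:=q_a(x)/(1+\cosh w)$. By the Cauchy--Schwarz inequality, Plancherel's identity, \eqref{conv} and \eqref{prol},
$$\Big|\int q_a(x)h\,\dd a\Big|=\Big|\int\chi_jQh\,\dd w\Big|\preceq\|\sech*\,h\|_\R\,\sup_{\mathcal D_j}|Q| .$$
The maximal inequality for Gaussian random walks gives $\int\ee^{cU}q^\circ\le C$ for small $c$. Also $\int\ee^{-2\eta_*x_1^2}\dd x_1\preceq T^{v_j/2}$. Hence, by \eqref{hb}, the information of the panel about $\theta_l$ is
$$
N\int\frac{(\int q_ah\,\dd a)^2}{\int q_ag_\theta\,\dd a}\dd x\preceq T^{\gamma+(\beta-2)v_j}\|\sech*\,h\|_\R^2\preceq T^{\gamma-(\beta-1)v_j}\le T^{1-2(\beta-1)\eps}.
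$$
This is $o(T)$ for small $\eps$, and Step 3 applies as before.
\end{proof}

\section*{References}

{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Beran, J., Sch\"utzner, M. and Ghosh, S. (2010). From short to long memory: aggregation and estimation. {\it Comput. Statist. Data Anal.} 54, 2432--2442.

Celov, D., Leipus, R. and Philippe, A. (2010). Asymptotic normality of the mixture density estimator in a disaggregation scheme. {\it J. Nonparametr. Stat.} 22, 425--442.

Gill, R.D. and Levit, B.Y. (1995). Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. {\it Bernoulli} 1, 59--79.

Godet, F. (2007). Prediction of long memory processes on same-realisation. arXiv:0712.1922.

Goldie, C.M. and Smith, R.L. (1987). Slow variation with remainder: theory and applications. {\it Quart. J. Math.} 38, 45--71.

Granger, C.W.J. (1980). Long memory relationships and the aggregation of dynamic models. {\it J. Econometrics} 14, 227--238.

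Hardy, G.H. and Littlewood, J.E. (1936). Some more theorems concerning Fourier series and Fourier power series. {\it Duke Math. J.} 2, 354--382.

Hazan, E., Singh, K. and Zhang, C. (2017). Learning linear dynamical systems via spectral filtering. {\it Adv. Neural Inf. Process. Syst.} 30.

Ing, C.-K. and Wei, C.-Z. (2003). On same-realization prediction in an infinite-order autoregressive process. {\it J. Multivariate Anal.} 85, 130--155.

Inoue, A. (2000). Asymptotics for the partial autocorrelation function of a stationary process. {\it J. Anal. Math.} 81, 65--109.

Koltchinskii, V. and Li, M. (2023). Functional estimation in high-dimensional and infinite-dimensional models. Preprint.

Landau, H.J. (1967). Necessary density conditions for sampling and interpolation of certain entire functions. {\it Acta Math.} 117, 37--52.

Leipus, R., Oppenheim, G., Philippe, A. and Viano, M.-C. (2006). Orthogonal series density estimation in a disaggregation scheme. {\it J. Statist. Plann. Inference} 136, 2547--2571.

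Leipus, R., Philippe, A., Pilipauskait\.e, V. and Surgailis, D. (2017). Nonparametric estimation of the distribution of the autoregressive coefficient from panel random-coefficient AR(1) data. {\it J. Multivariate Anal.} 153, 121--135.

Leipus, R., Philippe, A., Pilipauskait\.e, V. and Surgailis, D. (2020). Estimating long memory in panel random-coefficient AR(1) data. {\it J. Time Series Anal.} 41, 520--535. arXiv:1710.09735.

L\"utkepohl, H. (1987). {\it Forecasting Aggregated Vector ARMA Processes.} Springer, Berlin.

McWhirter, J.G. and Pike, E.R. (1978). On the numerical inversion of the Laplace transform and similar Fredholm integral equations of the first kind. {\it J. Phys. A} 11, 1729--1745.

Pilipauskait\.e, V. and Surgailis, D. (2014). Joint temporal and contemporaneous aggregation of random-coefficient AR(1) processes. {\it Stochastic Process. Appl.} 124, 1011--1035.

Rashidinejad, P., Jiao, J. and Russell, S. (2020). SLIP: learning to predict in unknown dynamical systems with long-term memory. arXiv:2010.05899.

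Robinson, P.M. (1995). Log-periodogram regression of time series with long range dependence. {\it Ann. Statist.} 23, 1048--1072.

Vera-Vald\'es, J.E. (2018). Nonfractional memory: filtering, antipersistence, and forecasting. arXiv:1801.06677.

}

\end{document}
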